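\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\newtheorem{thm}{Theorem}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{lem}{Lemma}[section]
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title{Sharp Limits for Haldane-type Amendments of the Pointwise Odds Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hui and Geenens (2012) estimate a local log odds ratio from a kernel-weighted $2\times2$ table, adding half an effective observation to each cell. We determine how far other functions of the same table can lower the mean squared error. If a whole observation is added, we prove that the mean squared error about the kernel-smoothed log odds ratio is below the asymptotic (Woolf) variance in every finite sample with expected effective counts of at least 3. This needs a second-moment condition on the weights, which is automatic for the uniform kernel and for ordinary multinomial tables. We then characterize all possible second-order improvements, for locally constant cell probabilities and design density and for a regular, compactly supported kernel. In that setting the doubled amendment is second-order minimax, and a cotangent correction gives the largest gain that depends on the margins only. For the difference of two local log odds ratios, with the uniform, Epanechnikov or triangular kernel, no function of the weighted tables obeys the Woolf bound, however large the expected counts are required to be.
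\end{abstract}

\section{Introduction}

Let two binary variables be observed together with a continuous covariate $X$ of density $f$, and let $p_{ij}(x)$ be the cell probabilities given $X=x$. Hui and Geenens (2012) measure local association by
\[
OR(x)=\frac{p_{11}(x)p_{22}(x)}{p_{12}(x)p_{21}(x)} .
\]
They estimate each $p_{ij}(x)$ by Nadaraya--Watson regression with kernel $K$ and bandwidth $h$. Before taking logarithms they add $\varepsilon(x)=\nu_0/(2nhf(x))$, where $\nu_0=\int K^2$. This is the kernel version of the correction of Haldane (1956) and Anscombe (1956).

The size of such an amendment matters. Their intensive care data have counts 38, 109, 2 and 51, and the log odds ratio is 2.18, 1.98 or 1.82 according as $0$, $1/2$ or $1$ is added. Local tables are sparser still. Hui and Geenens derive their amendment from a bias expansion, and recommend it partly for its mean squared error (MSE) in simulations. We ask how much lower the MSE can be made, and whether it can be kept below the asymptotic variance, which is the kernel form of the formula of Woolf (1955).

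For ordinary tables, amendments have been compared through moment expansions and numerical work (Gart and Zweifel, 1967; Gart et al., 1985; Walter and Cook, 1991). Mendo (2024, 2026) obtains finite-sample accuracy guarantees for log odds and log odds ratios, but by sequential sampling. With covariates, Ge and D\'iaz (2026) construct orthogonal estimators of $OR(x)$, and Derumigny and Schmidt-Hieber (2023) give general lower bounds on bias--variance trade-offs. These works do not address the optimal second-order term, which is where an amendment acts. We know of no earlier fixed-sample proof that Woolf's formula bounds the MSE of an estimator, even without a covariate.

The closest work to our lower bounds is the parametric theory of second-order admissibility and minimaxity (Levit, 1980, 1985; Bickel, 1981; Ghosh and Sinha, 1981; Johnstone and MacGibbon, 1992). The reduction of second-order risk to a differential inequality, and its trigonometric solution, come from that theory. It does not apply directly here, because a kernel-weighted table is in general not sufficient and its likelihood is not that of an i.i.d.\ sample.

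Section 3 proves the Woolf bound for twice the amendment of Hui and Geenens, under a moment condition on the weights and for expected effective counts of at least 3. Section 4 describes every second-order gain available to a measurable function of the weighted table in a locally constant model. Proofs are in the Appendix.

\section{The kernel-weighted table}

We use the sampling model of Hui and Geenens.

\begin{ass}\label{a:iid}
The pairs $(X_k,Z_k)$, $k=1,\dots,n$, are i.i.d., and $Z_k=(Z_k^c)$ indicates which cell $c\in\{11,12,21,22\}$ contains observation $k$. The kernel $K$ is a bounded probability density.
\end{ass}

Fix $x$, $h$ and a constant $\kappa>0$. The \emph{effective counts} and their expectations are
\[
Y_c=\frac1\kappa\sum_{k=1}^nK\Big(\frac{x-X_k}{h}\Big)Z_k^c=\frac{nh}{\kappa}\,\widehat f^h(x)\,\widehat p^h_c(x),\qquad \lambda_c=EY_c ,
\]
where $\widehat f^h$ and $\widehat p_c^h$ are the kernel density and Nadaraya--Watson estimators. Let $a_c=1$ on the diagonal and $a_c=-1$ off it. For $\alpha>0$, put
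\begin{equation}\label{e:defs}
\theta=\sum_ca_c\log\lambda_c,\qquad W=\sum_c\frac{a_c^2}{\lambda_c},\qquad T_\alpha=\sum_ca_c\log(Y_c+\alpha).
\end{equation}
For $\kappa=\nu_0$, $T_{1/2}$ is the estimator that Hui and Geenens recommend, with $f$ estimated by $\widehat f^h$. The quantity $W$ is their asymptotic variance, evaluated at the smoothed cell densities.

The target $\theta$ is the log odds ratio of the smoothed table. Under their smoothness assumptions it equals $\log OR(x)+O(h^2)$. It equals $\log OR(x)$ exactly if $K$ is symmetric and each $fp_c$ is affine on the window. Throughout, $\MSE(T)=E(T-\theta)^2$.

\section{A doubled amendment}

\subsection{Motivation}

For a Poisson count $N$ with large mean $\lambda$, the estimator $\log(N+\alpha)$ has bias about $(\alpha-\frac12)/\lambda$ and variance about $1/\lambda+(\frac32-2\alpha)/\lambda^2$. Biases on opposite diagonals offset each other, so at most two of them accumulate. The relevant quantity for one cell is therefore
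\[
\text{variance}+2\,\text{bias}^2\approx\frac1\lambda+\frac{2(\alpha-1)^2}{\lambda^2}.
\]
This singles out $\alpha=1$. It also shows that there is nothing to spare at second order, so a finite-sample proof must be accurate to order $\lambda^{-3}$.

\subsection{A finite-sample bound}

\begin{ass}\label{a:mom}
For each cell, $E\{K^2((x-X)/h)Z^c\}\le\kappa\,E\{K((x-X)/h)Z^c\}$.
\end{ass}

This always holds with $\kappa=\sup K$, which equals $\nu_0$ for the uniform kernel. It holds with $\kappa=\nu_0$ for a symmetric kernel when each $fp_c$ is affine on the window. Under the assumptions of Hui and Geenens it holds with some $\kappa=\nu_0+O(h^2)$.

\begin{thm}\label{t:finite}
Under Assumptions \ref{a:iid} and \ref{a:mom}, for every $n$ and $h$ such that $\min_c\lambda_c\ge3$,
\[
\MSE(T_1)<W .
\]
\end{thm}

No smoothness is needed. The root MSE about $\log OR(x)$ is therefore less than $\sqrt W+|\theta-\log OR(x)|$. Taking a uniform kernel whose window covers all the data gives a statement about an ordinary multinomial table $(n_{ij})$: if every $np_{ij}\ge3$, then
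\begin{equation}\label{e:ordinary}
E\left(\log\frac{(n_{11}+1)(n_{22}+1)}{(n_{12}+1)(n_{21}+1)}-\log\frac{p_{11}p_{22}}{p_{12}p_{21}}\right)^2<\sum_{ij}\frac1{np_{ij}} .
\end{equation}

Some lower limit on the counts is needed for $T_1$. If $\lambda_{11}=\lambda_{22}=1/5$ and the other two means tend to infinity, then $W\to10$, while the squared bias is asymptotically at least $(2\log5)^2>10.3$.

\section{Limits on all amendments}

Applications often compare odds ratios at several covariate values. We therefore take distinct points $x_1,\dots,x_d$ and estimate $\sum_j\gamma_j\log OR(x_j)$, with all $\gamma_j\neq0$. The index $c$ now runs over $4d$ cells, with $a_c=\pm\gamma_j$ in \eqref{e:defs}. These coefficients sum to zero, and $2d$ of them have each sign.

\begin{ass}\label{a:loc}
The functions $f$ and $p_{ij}$ are constant near each of $x_1,\dots,x_d$. Further, $\kappa=\nu_0$, $h\to0$ and $nh\to\infty$. The kernel is supported on $[-1,1]$. Either it is uniform there, or the law of $K(V)$, for $V$ uniform on $[-1,1]$, has a nonzero absolutely continuous part.
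\end{ass}

The last condition holds if $K$ has a continuous nonzero derivative on some interval. For small $h$, $\theta$ is exactly the desired contrast. The law of $Y=(Y_c)$ then depends on the model only through the local values $q_c$ of $fp_c$. We take $q\in\Omega=(0,\infty)^{4d}$ as the parameter and write
\[
m=\frac{nh}{\nu_0},\qquad \lambda_c=mq_c,\qquad Q(q)=\sum_c\frac{a_c^2}{q_c^2},\qquad \rho=\frac{\int K^3}{\nu_0^2}\ge1 .
\]
Lemma \ref{l:exp} shows that, uniformly on compact subsets of $\Omega$,
\begin{equation}\label{e:haldane}
\MSE(T_{1/2})=W+(\tfrac32-\rho)\,Q/m^2+o(m^{-2}).
\end{equation}

In this section an \emph{estimator} is any sequence of measurable functions of $Y$. This includes amendments that differ between cells or depend arbitrarily on $\widehat p_c^h$ and $\widehat f^h$. For the uniform kernel, sufficiency extends the lower bounds to all functions of the observations in the windows.

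\subsection{The attainable gains}

Call a continuous function $\Gamma$ on $\Omega$ an \emph{attainable gain} if some estimator satisfies
\[
\MSE(T)\le\MSE(T_{1/2})-\Gamma(q)/m^2+o(m^{-2})
\]
uniformly on compact subsets of $\Omega$.

\begin{thm}\label{t:gain}
Under Assumptions \ref{a:iid} and \ref{a:loc}, $\Gamma$ is attainable if and only if
\begin{equation}\label{e:line}
\int\Gamma(q^0+ta)\,u(t)^2\,dt\le4\int u'(t)^2\,dt
\end{equation}
for every $q^0\in\mathbb R^{4d}$ and every smooth $u$ with compact support in $\{t:q^0+ta\in\Omega\}$.
\end{thm}

The criterion does not involve the kernel. For $d=1$, the segments in \eqref{e:line} are the sets of tables with given margins.

\subsection{Choosing the amendment}

Measure the worst second-order excess over the Woolf variance by
\[
\mathcal E(T)=\sup_{\mathcal K}\ \limsup_{n\to\infty}\ \sup_{q\in\mathcal K}\ \frac{m^2\{\MSE(T)-W\}}{Q(q)},
\]
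where $\mathcal K$ ranges over the compact subsets of $\Omega$.

\begin{thm}\label{t:minimax}
Under Assumptions \ref{a:iid} and \ref{a:loc}, every estimator satisfies
\[
\mathcal E(T)\ge\mathcal E^*:=\frac32-\rho-\frac1{2d}.
\]
Moreover $\mathcal E(T_\alpha)=\mathcal E^*+2d\big(\alpha-\frac{d+1}{2d}\big)^2$, so the bound is attained at $\alpha=\frac{d+1}{2d}$.
\end{thm}

The best constant is thus $1$ for a single odds ratio and $3/4$ for a comparison of two. Haldane's $1/2$ is the limit for a combination of many. Table \ref{tab} gives the values of $\mathcal E$.

\begin{table}[ht]
\centering
\caption{Worst second-order excess over the Woolf variance.}\label{tab}\medskip
\begin{tabular}{lcccc}
\toprule
Kernel & $\rho$ & $\mathcal E(T_{1/2})$ & $\mathcal E^*$, $d=1$ & $\mathcal E^*$, $d=2$\\
\midrule
Uniform & $1$ & $1/2$ & $0$ & $1/4$\\
Epanechnikov & $15/14$ & $3/7$ & $-1/14$ & $5/28$\\
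Triangular & $9/8$ & $3/8$ & $-1/8$ & $1/8$\\
\bottomrule
\end{tabular}
\end{table}

Theorem \ref{t:finite} is therefore sharp in three ways, even if the threshold 3 is replaced by any larger constant.
\begin{enumerate}
\item For the uniform kernel it fails for every $T_\alpha$ with $\alpha\ne1$.
\item For the uniform kernel no estimator obeys the bound $W-\delta\sum_c\lambda_c^{-2}$ with $\delta>0$.
\item For $d\ge2$ and $\rho<5/4$, no estimator obeys the bound $W$.
\end{enumerate}
Likewise, \eqref{e:ordinary} has no analogue for the three-way interaction in a multinomial $2\times2\times2$ table, whatever estimator and threshold are used (Section \ref{s:cor}).

\subsection{The largest gain for given margins}

Let $d=1$ and $\gamma_1=1$, and put
\[
t(q)=\min(q_{11},q_{22}),\qquad L(q)=t(q)+\min(q_{12},q_{21}),\qquad g^\circ(q)=\frac{2\pi}{L}\cot\frac{\pi t}{L}.
\]
Here $L$ is the smallest of the four marginal totals of $q$. The tables with the same margins as $q$ are indexed by $t\in(0,L)$.

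\begin{thm}\label{t:cot}
Under Assumptions \ref{a:iid} and \ref{a:loc}, the estimator $T^\circ=T_{1/2}+g^\circ\big((Y_c+\frac12)_c\big)$ attains the gain $4\pi^2/L^2$. If an attainable gain $\Gamma$ is bounded below on the tables with given margins, then on those tables
\[
\frac2L\int_0^L\Gamma\,\sin^2\frac{\pi t}{L}\,dt\le\frac{4\pi^2}{L^2}.
\]
\end{thm}

Hence $4\pi^2/L^2$ is the largest gain that depends on the margins only. No attainable gain exceeds it at one table without falling below it at another. At a table with four equal cells and total expected effective count $\mu$, we have $W=16/\mu$, and $T^\circ$ lowers the MSE by $16\pi^2/\mu^2$ to second order. This is the effect of $\pi^2$ more effective observations.

\section{Concluding remarks}

For a single odds ratio, doubling the amendment of Hui and Geenens gives both the finite-sample guarantee of Theorem \ref{t:finite} and the best worst-case second-order risk in the sense of Theorem \ref{t:minimax}.

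These results concern the sampling error at a given kernel and bandwidth. They do not reduce the smoothing bias. When that bias is of exact order $h^2$, it is negligible at second order only if $nh^3\to0$. The lower bounds do not cover estimators that also use a second bandwidth, such as explicit corrections of the smoothing bias.

We do not claim that the threshold 3 is the smallest possible. Whether some estimator satisfies the Woolf bound for all $2\times2$ tables, with no threshold, is left open.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Anscombe, F.J. (1956). On estimating binomial response relations. \emph{Biometrika} 43, 461--464.

Bickel, P.J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. \emph{Ann. Statist.} 9, 1301--1309.

Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. \emph{Ann. Statist.} 51. arXiv:2006.00278.

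Gart, J.J., Pettigrew, H.M. and Thomas, D.G. (1985). The effect of bias, variance estimation, skewness and kurtosis of the empirical logit on weighted least squares analyses. \emph{Biometrika} 72, 179--190.

Gart, J.J. and Zweifel, J.R. (1967). On the bias of various estimators of the logit and its variance with application to quantal bioassay. \emph{Biometrika} 54, 181--187.

Ge, J. and D\'iaz, I. (2026). Orthogonal machine learning for conditional odds and risk ratios. arXiv:2604.10412.

Haldane, J.B.S. (1956). The estimation and significance of the logarithm of a ratio of frequencies. \emph{Ann. Hum. Genet.} 20, 309--311.

Houdr\'e, C., P\'erez-Abreu, V. and Surgailis, D. (1998). Interpolation, correlation identities, and inequalities for infinitely divisible variables. \emph{J. Fourier Anal. Appl.} 4, 651--668.

Hui, F.K.C. and Geenens, G. (2012). A nonparametric measure of local association for two-way contingency tables. arXiv:1211.3460.

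Johnstone, I.M. and MacGibbon, K.B. (1992). Minimax estimation of a constrained Poisson vector. \emph{Ann. Statist.} 20, 807--831.

Levit, B.Ya. (1980). On asymptotic minimax estimates of the second order. \emph{Theory Probab. Appl.} 25.

Levit, B.Ya. (1985). Second-order asymptotic optimality and positive solutions of Schr\"odinger's equation. \emph{Theory Probab. Appl.} 30.

Mendo, L. (2024). Estimating odds and log odds with guaranteed accuracy. arXiv:2404.17705.

Mendo, L. (2026). Efficient estimation of relative risk, odds ratio and their logarithms for rare events. arXiv:2604.04278.

Pinelis, I. (2016). Optimal binomial, Poisson, and normal left-tail domination for sums of nonnegative random variables. \emph{Electron. J. Probab.} 21.

Walter, S.D. and Cook, R.J. (1991). A comparison of several point estimators of the odds ratio in a single $2\times2$ contingency table. \emph{Biometrics} 47, 795--811.

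Woolf, B. (1955). On estimating the relation between blood group and disease. \emph{Ann. Hum. Genet.} 19, 251--253.
\par\endgroup

\appendix
\section{Proofs}

Write $\psi$ for the digamma function. We use the standard bounds
\begin{equation}\label{e:psi}
\frac1{2y}\le\log y-\psi(y)\le\frac1{2y}+\frac1{12y^2},\qquad y>0 .
\end{equation}

\subsection{An Inequality for One Cell}

\begin{lem}\label{l:poi}
Let $N$ be Poisson with mean $\lambda\ge3$. Put $v_0=\Var\log(1+N)$ and $b_0=E\log(1+N)-\log\lambda$. Then
\[
v_0\le\frac1\lambda-\frac1{2\lambda^2}-\frac5{12\lambda^3},\qquad 0<b_0\le\frac1{2\lambda}+\frac1{6\lambda^2},\qquad v_0+2b_0^2\le\frac1\lambda-\frac7{108\lambda^3}.
\]
\end{lem}

\begin{proof}
\emph{Variance.} Let $N'$ be an independent copy of $N$, and put $M=N+N'$, $\ell=M+2$ and $z=(N-N')/\ell$. Then
\[
v_0=\tfrac12E\log^2\frac{1+N}{1+N'}=E\eta_\ell,\qquad \eta_\ell=2E(\artanh^2z\mid M).
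\]
Given $M$, the count $N$ is binomial$(M,\frac12)$. For $z=(2j-M)/\ell$ we have
\[
\binom Mj2^{-M}=\frac{\ell}{\ell-1}(1-z^2)\binom{\ell}{j+1}2^{-\ell}.
\]
Hence $\eta_\ell=\frac{2\ell}{\ell-1}E\{(1-\zeta^2)\artanh^2\zeta\}$, where $\zeta$ is the mean of $\ell$ independent fair signs and the integrand is $0$ at $\pm1$.

The coefficient of $z^{2j}$ in $\artanh^2z$ is $j^{-1}\sum_{i\le j}(2i-1)^{-1}$, which decreases in $j$. Therefore
\[
(1-\zeta^2)\artanh^2\zeta\le\zeta^2-\tfrac13\zeta^4-\tfrac7{45}\zeta^6-\tfrac{29}{315}\zeta^8 .
\]
The moments of $\ell\zeta$ of orders $2,4,6,8$ are
\[
\ell,\qquad 3\ell^2-2\ell,\qquad 15\ell^3-30\ell^2+16\ell,\qquad 105\ell^4-420\ell^3+588\ell^2-272\ell .
\]
For $\ell\ge7$ the last is at least $105\ell^2(\ell-2)^2\ge105\ell^4/2$, so
\[
\tfrac7{45}E\zeta^6+\tfrac{29}{315}E\zeta^8\ge\frac7{3\ell^3}-\frac{14}{3\ell^4}+\frac{29}{6\ell^4}\ge\frac7{3\ell^3}.
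\]
This gives $\eta_\ell\le\frac2\ell-\frac{10}{3\ell^2(\ell-1)}$, and so
\begin{equation}\label{e:eta}
\eta_\ell\le\frac2{M+1}-\frac2{(M+1)(M+2)}-\frac{10}{3(M+1)(M+2)(M+3)}.
\end{equation}
For $\ell=2,\dots,6$, the values of $\eta_\ell$ are
\[
0,\quad \tfrac12\log^22,\quad \tfrac14\log^23,\quad \tfrac18\log^24+\tfrac38\log^2\tfrac32,\quad \tfrac1{16}\log^25+\tfrac14\log^22 .
\]
All are below $0.31$, while the right side of \eqref{e:eta} exceeds $0.31$. Thus \eqref{e:eta} always holds, with slack $4/9$ at $M=0$.

Now use $E\{(M+1)\cdots(M+j)\}^{-1}=(2\lambda)^{-j}P(M\ge j)$ to obtain
\[
v_0\le\frac1\lambda-\frac1{2\lambda^2}-\frac5{12\lambda^3}+e^{-2\lambda}\Big[\frac5{6\lambda}+\frac4{3\lambda^2}+\frac5{12\lambda^3}-\frac49\Big].
\]
The bracket decreases in $\lambda$ and equals $-1/324$ at $\lambda=3$.

\emph{Bias.} We have $E\psi(N+1)=\log\lambda+e^{-\lambda}I$, where $I=\int_0^\infty e^{-s}(\lambda+s)^{-1}ds$. Indeed, both sides have derivative $(1-e^{-\lambda})/\lambda$, and their difference vanishes at infinity. By \eqref{e:psi}, $b_0>0$. Jensen's inequality gives
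\[
I=\frac1\lambda-\frac1\lambda\int_0^\infty\frac{se^{-s}}{\lambda+s}\,ds\le\frac1\lambda-\frac1{\lambda(\lambda+2)}=\frac1{2\lambda}+\frac1{2(\lambda+2)} .
\]
Apply \eqref{e:psi} with
\[
\frac1{12(N+1)^2}=\frac1{6(N+1)(N+2)}-\frac N{12(N+1)^2(N+2)},
\]
and keep only $N=1,2$ in the last term. The result is
\[
b_0\le\frac1{2\lambda}+\frac1{6\lambda^2}+e^{-\lambda}\Big[\frac1{2(\lambda+2)}-\frac{1+\lambda}{6\lambda^2}-\frac\lambda{144}-\frac{\lambda^2}{432}\Big].
\]
For $\lambda\ge3$ the last two terms in the bracket total at most $-1/24$. The first two total
\[
\frac{(2\lambda+1)(\lambda-2)}{6\lambda^2(\lambda+2)}\le\frac{\lambda-2}{3\lambda^2}\le\frac1{24}.
\]
This proves the bias bound. Finally, $v_0+2b_0^2\le\frac1\lambda-\frac1{12\lambda^3}+\frac1{18\lambda^4}$, and $\lambda\ge3$ gives the last claim.
\end{proof}

The next lemma allows unequal weights. Its first step is a Poisson comparison of the kind studied by Pinelis (2016), which we prove directly.

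\begin{lem}\label{l:cp}
Let $w\ge0$ be bounded, with $Ew^2\le Ew$ and $\lambda=nEw\ge3$. Let $Y^*$ be the sum of a Poisson$(n)$ number of independent copies of $w$. Put $v=\Var\log(1+Y^*)$ and $b=E\log(1+Y^*)-\log\lambda$. Then $v+2b^2<1/\lambda$.
\end{lem}

\begin{proof}
Let $G$ be Lipschitz on $[0,\infty)$, with $G'$ nondecreasing and concave. The size-biased version $\tilde w$ of $w$ has mean at most 1. By Jensen's inequality,
\[
nE\{G(y+w)-G(y)\}=\lambda\int_0^1EG'(y+s\tilde w)\,ds\le\lambda\{G(y+1)-G(y)\}.
\]
Embed $Y^*$ and a Poisson$(\lambda)$ variable $N$ as the time-one values of independent L\'evy processes. The display compares their generators, and shows that $EG(Y^*_s+N_{1-s})$ is nonincreasing in $s$. Hence $EG(Y^*)\le EG(N)$.

Put $r(y)=\log(1+y)-\log\lambda+b$. Take $G=r^2$ where $r\le1$, and $G=2e^{r-1}-1$ where $r>1$. Then $G''=2(1-r)_+/(1+y)^2$ is nonnegative and nonincreasing, so the comparison applies. For $s=r-1>0$,
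\[
0\le G-r^2=2(e^s-1-s-s^2/2)\le s^3e^s/3\le(e^s-1)^3/3 .
\]
Jensen's inequality gives $b\le\log(1+1/\lambda)$. So $e^s\le(1+y)/y_0$, where $y_0=e\lambda^2/(\lambda+1)$. It follows that
\[
v+2b^2=Er(Y^*)^2-2b^2\le v_0+(b_0+b)^2-2b^2+\frac{E(1+N-y_0)_+^3}{3y_0^3}.
\]
Here $(b_0+b)^2-2b^2\le2b_0^2$. Since $y_+^3\le27e^{y-3}$ and $Ee^N=e^{(e-1)\lambda}$, the last term is at most
\[
\frac1{\lambda^3}\cdot9\Big(1+\frac1\lambda\Big)^3\exp\Big(-5-\lambda+\frac{e\lambda}{\lambda+1}\Big).
\]
The factor multiplying $\lambda^{-3}$ decreases for $\lambda\ge3$, and at $\lambda=3$ it is below $0.06<7/108$. Lemma \ref{l:poi} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{t:finite}}

Let $w_c=K((x-X)/h)Z^c/\kappa$ and $\tau_c=Ew_c=\lambda_c/n$. Assumption \ref{a:mom} says that $Ew_c^2\le\tau_c$. At most one $w_c$ is nonzero, so $(\sum\tau_c)^2\le\sum Ew_c^2\le\sum\tau_c$. Thus $\sum\tau_c\le1$, and $n\ge12$.

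Define $Y_c^*$, $v_c$ and $b_c$ from $w_c$ as in Lemma \ref{l:cp}. Put
\[
\phi_c(t)=E(1-e^{-tw_c}),\qquad \omega(dt)=e^{-t}\,dt/t\quad(t>0),
\]
so that $\log(1+y)=\int(1-e^{-ty})\,\omega(dt)$. We have $\phi_c(t)\le\tau_ct$. Jensen's inequality under the size-biased law gives $\phi_c'(t)\ge\tau_ce^{-t}$.

\medskip\noindent\emph{Step 1: the variance.} We use covariance interpolation, in the spirit of Houdr\'e et al.\ (1998). Keep each observation with probability $r$, and otherwise replace it by an independent copy. Let $\Xi$ be the first $n-1$ observations and $\Xi^r$ their resampled version. Let $D(\Xi,\xi)$ be the change in $T_1$ when an independent observation $\xi$ is added to $\Xi$, and let $\bar D(\Xi)$ be its mean over $\xi$. Differentiating in $r$ the covariance of $T_1$ with its resampled version gives
\[
\Var T_1=n\int_0^1\Big(E\{D(\Xi,\xi)D(\Xi^r,\xi)\}-E\{\bar D(\Xi)\bar D(\Xi^r)\}\Big)dr .
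\]
The second expectation is nonnegative, because $\Xi$ and $\Xi^r$ are i.i.d.\ given the retained observations. Only the cell containing $\xi$ contributes to $D$. Hence
\[
\Var T_1\le\sum_c\iint\int_0^1n\Delta_c\,B_c^{\,n-1}\,dr\,\omega(ds)\,\omega(dt),
\]
where
\begin{align*}
\Delta_c&=E(1-e^{-sw_c})(1-e^{-tw_c})=\phi_c(s)+\phi_c(t)-\phi_c(s+t),\\
B_c&=r\{1-\phi_c(s+t)\}+(1-r)\{1-\phi_c(s)\}\{1-\phi_c(t)\}.
\end{align*}
Put $z=\phi_c(s)+\phi_c(t)-r\Delta_c\in[0,2]$. Since $z\ge\phi_c(s)+(1-r)\phi_c(t)$,
\[
B_c=1-z+(1-r)\phi_c(s)\phi_c(t)\le(1-z/2)^2 .
\]
The function $(1-z/2)^{2n-2}e^{nz}$ is largest at $z=2/n$. Its value there is at most $n/(n-1)$, because $\log\frac n{n-1}\ge\frac2{2n-1}$. Also
\[
\int_0^1n\Delta_ce^{-nz}\,dr=e^{-n\phi_c(s+t)}-e^{-n\phi_c(s)-n\phi_c(t)}=\Cov(e^{-sY_c^*},e^{-tY_c^*}).
\]
Therefore
\begin{equation}\label{e:var}
\Var T_1\le\frac n{n-1}\sum_cv_c .
\end{equation}

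\medskip\noindent\emph{Step 2: the bias.} Put $\epsilon_n=\psi(n+1)-\log n$ and $\beta_c=E\log(1+Y_c)-\log\lambda_c-\epsilon_n$. The bias of $T_1$ is $\sum a_c\beta_c$. We claim that
\begin{equation}\label{e:beta}
\frac1{2(n+1)\tau_c}\le\beta_c\le b_c .
\end{equation}
The bounds on $\phi_c$ and $\phi_c'$ give $\omega(dt)\le d\phi_c/\phi_c$. So
\[
E\log\frac{1+Y_c}{1+Y_c^*}=\int\{e^{-n\phi_c}-(1-\phi_c)^n\}\,d\omega\le\int_0^1\frac{e^{-ns}-(1-s)^n}{s}\,ds=\epsilon_n-\int_n^\infty\frac{e^{-s}}s\,ds .
\]
This proves the upper bound.

Next, $\phi_c(t)\ge\tau_c(1-e^{-t})$ implies $E\log(1+Y_c)\ge E\log(1+J)$, where $J$ is binomial$(n,\tau_c)$. Differentiation in $\tau_c$ shows that
\[
E\psi(J+1)=\psi(n+1)+\log\tau_c+\int_{\tau_c}^1\frac{(1-s)^n}{s}\,ds .
\]
With \eqref{e:psi}, this gives
\[
\beta_c\ge\int_{\tau_c}^1\frac{(1-s)^n}s\,ds+\frac{1-(1-\tau_c)^{n+1}}{2(n+1)\tau_c}.
\]
The measure $(1-s)^nds$ on $[\tau_c,1]$ has mass $(1-\tau_c)^{n+1}/(n+1)$. Its mean is $\tau_c+(1-\tau_c)/(n+2)\le2\tau_c$. Jensen's inequality now yields the lower bound in \eqref{e:beta}.

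\medskip\noindent\emph{Step 3: conclusion.} Let $A=\tau_{11}^{-1}+\tau_{22}^{-1}$ and $A'=\tau_{12}^{-1}+\tau_{21}^{-1}$. Then $1/A+1/A'\le\frac14\sum\tau_c\le\frac14$, so $AA'\ge4(A+A')=4nW$. By \eqref{e:beta} and $n\ge12$,
\begin{align*}
\Big(\sum a_c\beta_c\Big)^2&\le2\sum b_c^2-2(\beta_{11}+\beta_{22})(\beta_{12}+\beta_{21})\\
&\le2\sum b_c^2-\frac{2nW}{(n+1)^2}\le2\sum b_c^2-\frac W{n-1}.
\end{align*}
Adding \eqref{e:var} and using Lemma \ref{l:cp},
\[
\MSE(T_1)\le\sum_c(v_c+2b_c^2)+\frac{\sum_cv_c-W}{n-1}<W .\qquad\square
\]

\subsection{Second-order Expansions}

From now on Assumption \ref{a:loc} holds. Each observation falls in cell $c$ with probability $2hq_c$, and then has weight $w=K(V)/\nu_0$. Write $\widehat q=Y/m$ and $\partial=\sum_ca_c\,\partial/\partial q_c$. All estimates are uniform for $q$ in a compact set and $0<h\le h_0$, with $h_0$ small.

The vector $\widehat q$ has mean $q$ and covariance $\Sigma/m$, where $\Sigma=\mathrm{diag}(q)-(h/\nu_0)qq^t$. Its third cumulants are $m^{-2}\{\rho q_c+O(h)\}$ on the diagonal and $O(hm^{-2})$ off it. Also $\widehat q-q=O(m^{-1/2})$ in every $L^p$.

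By Bernstein's inequality, the event $|\widehat q-q|>m^{-1/2}\log m$ has probability smaller than any power of $1/m$. Since $|T_\alpha-\theta|\le C(\log m+|\widehat q|)$, this event contributes negligibly to the moments below.

\begin{lem}\label{l:exp}
\begin{enumerate}
\item[(i)] For smooth $g$ with compact support in $\Omega$,
\[
E\{(T_{1/2}-\theta)g(\widehat q)\}=\partial g(q)/m+O(m^{-2}).
\]
This also holds with $h$ fixed.
\item[(ii)] Expansion \eqref{e:haldane} holds.
\item[(iii)] Let $g$ be locally Lipschitz on $\Omega$, with $\partial g$ continuous. Let $U$ be uniformly bounded, with $U=g(\widehat q)/m+O(m^{-2})$ for $\widehat q$ in compact sets. Then
\[
\MSE(T_{1/2}+U)=\MSE(T_{1/2})+(g^2+2\partial g)(q)/m^2+o(m^{-2}).
\]
\end{enumerate}
\end{lem}

\begin{proof}
Let $e_c=\widehat q_c/q_c-1$. In every $L^p$ we have $T_{1/2}-\theta=S_1+S_2+S_3+O(m^{-2})$, where
\[
S_1=\sum a_ce_c,\qquad S_2=\frac12\sum a_c\Big(\frac1{\lambda_c}-e_c^2\Big),\qquad S_3=\sum a_c\Big(\frac{e_c^3}3-\frac{e_c}{2\lambda_c}\Big).
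\]
Because $\sum a_c=0$, the identities $\Cov(\widehat q,S_1)=a/m$, $ES_1^2=W$ and $ES_2=0$ are exact. The third and fourth central moments of $\widehat q$ are $O(m^{-2})$. Taylor expansion of $g$ gives (i), and likewise $ET_{1/2}-\theta=O(m^{-2})$.

As $h\to0$,
\[
2m^2ES_1S_2\to-\rho Q,\qquad m^2ES_2^2\to Q/2,\qquad 2m^2ES_1S_3\to Q .
\]
The remaining terms of the MSE are $O(m^{-5/2})$. This proves (ii).

For (iii), the difference of the two MSEs is
\[
g(q)^2/m^2+2m^{-1}E[S_1\{g(\widehat q)-g(q)\}]+o(m^{-2}),
\]
where we may take $g$ bounded and Lipschitz after changing it away from the compact set. Write $\widehat q-q=sa+\zeta$ with $s=S_1/(mW)$. Then $E(sS_1)=1/m$, $\Cov(\zeta,S_1)=0$, and
\[
g(\widehat q)-g(q)=s\{\partial g(q)+o_P(1)\}+\{g(q+\zeta)-g(q)\}.
\]
The first term contributes $\partial g(q)/m+o(1/m)$ to the expectation.

For the second term, take any convergent sequence of parameters. The vector $\sqrt m(S_1,\zeta)$ converges, with all moments, to a centred Gaussian vector whose two parts are independent. The functions $\sqrt m\{g(q+\cdot/\sqrt m)-g(q)\}$ vanish at $0$ and have a common Lipschitz constant, so they converge locally uniformly along subsequences. The second term therefore contributes $o(1/m)$.
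\end{proof}

The next lemma extends (i), after averaging over $q$, to test functions that are only measurable.

\begin{lem}\label{l:tv}
Let $u$ be smooth with compact support in $\Omega$. Define a signed measure $\sigma$ by
\[
\int G\,d\sigma=\int E_q\Big[\big\{u^2(q)(T_{1/2}-\theta)+m^{-1}\partial(u^2)(q)\big\}G(\widehat q)\Big]dq .
\]
Its total variation is $O(\delta_m)$, where $\delta_m=m^{-2}(\log m)^{4d}$.
\end{lem}

\begin{proof}
\emph{Step 1: a local expansion.} The characteristic function of $Y$ is $e^{m\Lambda(\xi)}$, where
\[
\Lambda(\xi)=\frac{\nu_0}h\log\Big\{1+2h\sum_cq_c(Ee^{i\xi_cw}-1)\Big\}.
\]
This is smooth in $(\xi,q,h)$ up to $h=0$, and $\Sigma$ is uniformly positive definite. For small $\delta>0$ and $|s|\le\delta\sqrt m$, Taylor expansion gives
\[
Ee^{is\cdot\sqrt m(\widehat q-q)}=e^{-s^t\Sigma s/2}\sum_{j=0}^3m^{-j/2}P_j(s;q,h)+O(m^{-2}e^{-c_1|s|^2}).
\]
The $P_j$ are polynomials in $s$ whose coefficients are smooth in $(q,h)$. Let $H_j(z;q,h)$ be the inverse Fourier transform of $e^{-s^t\Sigma s/2}P_j$.

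Suppose that the law of $w$ has an absolutely continuous part. It then has a mixture component $\nu$ with bounded density. Outside an event of probability $O(e^{-c_2m})$, each cell has at least $c_3m$ weights drawn from $\nu$. Remove that event. The remaining part of the law of $Y$ has Fourier transform bounded by $\prod_c|\widehat\nu(\xi_c)|^{c_3m}$. The $L^2$ norm of this bound over $|\xi|>\delta$ is exponentially small, because $\widehat\nu\in L^2$ and $|\widehat\nu|$ is bounded away from 1 outside each neighbourhood of $0$. By Plancherel's theorem, the corresponding density of $\sqrt m(\widehat q-q)$ is within $O(m^{-2})$ of $\sum_jm^{-j/2}H_j$ in $L^2$. In this case let $\mu_m$ be Lebesgue measure.

For the uniform kernel, $w=1$. Then $\operatorname{Re}\Lambda\le-c_4<0$ for $\xi\in[-\pi,\pi]^{4d}$ with $|\xi|>\delta$. Fourier inversion gives the same approximation, uniformly, for $m^{2d}P(Y=y)$. In this case let $\mu_m$ put mass $m^{-4d}$ at each point of $m^{-1}\mathbb Z^{4d}$.

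In both cases, integrate the error over $|z|\le\log m$ and use the tail bound outside. The law of $\widehat q$ is then within $O(\delta_m)$, in total variation, of
\[
m^{2d}\sum_{j=0}^3m^{-j/2}H_j\big(\sqrt m(y-q);q,h\big)\,\mu_m(dy).
\]

\emph{Step 2: integration over $q$.} Insert this approximation in the definition of $\sigma$. For fixed $y$, substitute $q=y-z/\sqrt m$, which cancels the factor $m^{2d}$. At $\widehat q=y$,
\[
T_{1/2}-\theta=\sum a_c\log\frac{y_c+1/(2m)}{q_c}.
\]
So the integrand is smooth in $m^{-1/2}$, with Gaussian decay in $z$. Taylor expansion shows that $\sigma$ is within $O(\delta_m)$, in total variation, of
\[
\sum_{j=0}^3m^{-j/2}A_j(y;h)\,\mu_m(dy),
\]
uniformly in $h\le h_0$. Each $A_j(\cdot\,;h)$ is smooth, vanishes outside the support of $u$, and does not depend on $m$.

\emph{Step 3: the coefficients vanish.} Fix $h\in(0,h_0]$ and let $n\to\infty$. For smooth $g$ with compact support, Lemma \ref{l:exp}(i) gives
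\[
\int g\,d\sigma=m^{-1}\int\{u^2\partial g+g\,\partial(u^2)\}\,dq+O(m^{-2})=O(m^{-2}).
\]
Suppose that $j\le3$ is the first index with $A_j(\cdot\,;h)\not\equiv0$. The choice $g=A_j$ gives $m^{j/2}\int g\,d\sigma\to\int A_j^2>0$, a contradiction. So all four coefficients vanish for every $h$, and Step 2 proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{t:gain}}

\emph{Necessity.} Let $T$ attain $\Gamma$, and let $U$ be $T-T_{1/2}$ truncated to $[-m^{-1/4},m^{-1/4}]$. When $|T_{1/2}-\theta|\le m^{-1/4}$, truncation does not increase the error. On the complementary, negligible event the new error is at most $2|T_{1/2}-\theta|$. Hence $T_{1/2}+U$ also attains $\Gamma$.

Let $u$ be smooth with compact support in $\Omega$. Since $m^{-1/4}\delta_m=o(m^{-2})$, Lemma \ref{l:tv} gives
\begin{align*}
\int u^2\{\MSE(T_{1/2}+U)-\MSE(T_{1/2})\}\,dq
&=\int E_q\Big(u^2U^2-\frac4m\,u\,\partial u\,U\Big)dq+o(m^{-2})\\
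&\ge-\frac4{m^2}\int(\partial u)^2\,dq+o(m^{-2}).
\end{align*}
Thus $\int\Gamma u^2\le4\int(\partial u)^2$. Write $q=q^\perp+ta$, with $q^\perp$ orthogonal to $a$. Take $u=u_1(t)u_2(q^\perp)$ and let $u_2^2$ approach a point mass. This yields \eqref{e:line}.

\emph{Sufficiency.} Fix a compact set $\mathcal K\subset\Omega$ and $\delta>0$. Consider a line in direction $a$ that meets $\mathcal K$. By Jacobi's criterion, \eqref{e:line} implies that no nontrivial solution of $4u''+\Gamma u=0$ has two zeros on the part of the line in $\Omega$. So some solution is positive on a neighbourhood of the part in $\mathcal K$. There $g=2u'/u$ satisfies $g^2+2g'=-\Gamma$.

Extend $g$ to be constant in $q^\perp$. By continuity, $g^2+2\partial g\le-\Gamma+\delta$ at the points of $\mathcal K$ on all nearby parallel lines. Combine finitely many such functions by a smooth partition of unity in $q^\perp$. The inequality is preserved, because $\partial$ annihilates the weights and the square is convex. After a cutoff outside $\mathcal K$, Lemma \ref{l:exp}(iii) shows that $T_{1/2}+g(\widehat q)/m$ gains at least $\Gamma-\delta$ on $\mathcal K$. A diagonal choice, with $\mathcal K\uparrow\Omega$ and $\delta\downarrow0$ slowly, attains $\Gamma$. \qed

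\subsection{Proofs of Theorems \ref{t:minimax} and \ref{t:cot}}\label{s:cor}

\begin{proof}[Proof of Theorem \ref{t:minimax}]
Suppose that $\mathcal E(T)\le e_0$ for a real number $e_0$. By \eqref{e:haldane}, the gain $(\frac32-\rho-e_0)Q$ is attainable. Consider the line
\begin{equation}\label{e:ray}
q_c=a_ct\quad(a_c>0),\qquad q_c=R+a_ct\quad(a_c<0).
\end{equation}
As $R\to\infty$, $Q\to2d/t^2$ locally uniformly in $t>0$. Theorem \ref{t:gain} therefore gives
\[
2d\,(\tfrac32-\rho-e_0)\int_0^\infty\frac{u^2}{t^2}\,dt\le4\int_0^\infty u'^2\,dt
\]
for all smooth $u$ with compact support in $(0,\infty)$.

Take $u(t)=\sqrt t\,\varphi(\delta\log t)$, with $\varphi$ smooth, nonzero and compactly supported. These are the usual near-extremal functions for Hardy's inequality, and
\[
\frac{4\int u'^2}{\int u^2/t^2}=1+4\delta^2\frac{\int\varphi'^2}{\int\varphi^2}\longrightarrow1\qquad(\delta\to0).
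\]
Hence $e_0\ge\mathcal E^*$.

For $T_\alpha$, apply Lemma \ref{l:exp}(iii) with $g=b\sum a_c/q_c$ and $b=\alpha-\frac12$. Then $\partial g=-bQ$. There are $2d$ coefficients of each sign, so $(\sum a_c/q_c)^2\le2dQ$. Equality is approached on \eqref{e:ray}. Thus
\[
\mathcal E(T_\alpha)=\tfrac32-\rho-2b+2db^2=\mathcal E^*+2d\Big(b-\frac1{2d}\Big)^2.\qedhere
\]
\end{proof}

\noindent\emph{Ordinary $2\times2\times2$ tables.} Suppose that estimators of the three-way interaction obey the Woolf bound at every multinomial sample size, whenever all expected counts exceed some constant. Take the uniform kernel, $d=2$ and $\gamma=(1,-1)$. Given $J=\sum Y_c$, the table $Y$ is multinomial. Apply the supposed estimator when $J\ge\sqrt m$, and use $0$ otherwise.

The total $J$ is binomial with mean $\mu=m\sum q_c$, so $E(J^{-1};J\ge\sqrt m)=\mu^{-1}+\mu^{-2}+o(m^{-2})$. The resulting MSE is at most $W(1+1/\mu)+o(m^{-2})$. By \eqref{e:haldane}, the gain $Q/2-\sum q_c^{-1}/\sum q_c$ is then attainable. On \eqref{e:ray} it tends to $2/t^2$ as $R\to\infty$. The same test functions now give $2\le1$, a contradiction.

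\begin{proof}[Proof of Theorem \ref{t:cot}]
The function $g^\circ$ is locally Lipschitz and homogeneous of degree $-1$, and $|g^\circ(q)|\le2/\min_cq_c$. So the correction is bounded by 4, and equals $g^\circ(\widehat q)/m+O(m^{-2})$ on compact sets. Since $\partial t=1$ and $\partial L=0$, the derivative $\partial g^\circ$ is continuous and
\[
(g^\circ)^2+2\partial g^\circ=\frac{4\pi^2}{L^2}\Big(\cot^2\frac{\pi t}L-\csc^2\frac{\pi t}L\Big)=-\frac{4\pi^2}{L^2}.
\]
Lemma \ref{l:exp}(iii) gives the first claim.

For the second, approximate $\sin(\pi t/L)$ in $H_0^1(0,L)$ by smooth functions with compact support, and apply \eqref{e:line}. As $\Gamma$ is bounded below on the segment, Fatou's lemma gives $\int_0^L\Gamma\sin^2(\pi t/L)\,dt\le2\pi^2/L$.
\end{proof}

\end{document}
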